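# A Polynomial Parallel Speedup of Restarted Halpern PDHG Would Solve Every Linear Program in Almost Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted Halpern PDHG, the base algorithm of the GPU conic solver PDCS, reaches relative KKT residual $\varepsilon$ in $O(1/\varepsilon)$ iterations, and in $O(\kappa\log(1/\varepsilon))$ iterations under an error bound with constant $\kappa$. We prove that any polynomial improvement of these bounds in parallel time improves itself. Suppose that uniform circuits of polynomial size solve linear programs of bit length $N$ to constant relative accuracy in depth $\kappa^{a}(\log N)^{O(1)}$, for some $a<1$. Then every linear program, however ill-conditioned, can be solved exactly in depth $(\log N)^{O(\log\log N)}$, by circuits whose size is exponential in this depth. Moreover, exponential time is then contained in space $n^{O(\log n)}$. The same follows from polynomially improving the $1/\varepsilon$ rate, the product $\kappa\log(1/\varepsilon)$ for second-order cone programs, or the accelerated rate for the Lasso. Unless this collapse occurs, these first-order exponents are optimal among all deterministic parallel algorithms with polynomial work and depth polylogarithmic in $N$, including those that factorize matrices. The main tool is a simulation of any circuit of size $s$ and depth $D$ by a linear program of quasi-polynomial size with $\kappa=D(\log s)^{O(1)}$.

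## 1. Introduction

A conic program minimizes a linear function over an affine slice of a convex cone. Linear programs (LPs), second-order cone programs (SOCPs) and exponential cone programs have this form, and their largest instances are increasingly solved on GPUs. With enough processors, the running time of an algorithm is governed by its *depth*, the number of steps that must be executed one after another.

Lin et al. (2025) developed the solver PDCS for this setting. It builds on a restarted Halpern version of the primal-dual hybrid gradient method (PDHG), whose iterations have small depth. They prove an $O(1/\varepsilon)$ iteration bound for general conic programs, and an $O(\kappa\log(1/\varepsilon))$ bound under an error bound. On their largest test instances, the method outperforms solvers that factorize matrices.

This leaves a basic question. Are these iteration counts a property of PDHG, or of the problems? The matching oracle lower bounds do not decide it. Their hard instances are essentially linear systems, which can be solved in polylogarithmic depth whatever their condition number (Csanky 1976). A Newton-type method might therefore have depth $\sqrt\kappa$, say. An unconditional proof that no such method exists would separate P from NC, so the aim is to derive the sharp bound from as weak an assumption as possible.

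Our contributions are the following.

(a) **Self-improvement.** A polynomial-size solver of depth $\kappa^{a}(\log N)^{O(1)}$ with $a<1$ would put all of P, including exact linear programming, in depth $(\log N)^{O(\log\log N)}$ (Theorem 1). The sharp exponent thus follows from the coarse assumption that exponential time is not contained in quasi-polynomial space.

(b) **Simulation of circuits.** Every circuit of size $s$ and depth $D$ is encoded by a system $Ax=b$, $x\ge0$, with $\|A\|\le1$ and Euclidean Hoffman constant $D(\log s)^{O(1)}$ (Theorem 2). The logarithm of its size is $O(\log s\cdot\log^3(D\log s))$, which is small enough to apply the simulation repeatedly.

(c) **The error bound used for PDCS.** We convert this system into an LP and an SOCP that satisfy the primal-dual error bound of Lin et al. on a ball containing the whole PDHG trajectory. We also convert it into a well-conditioned Lasso problem (Theorem 3).

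The hard instances have quasi-polynomial size, with $\kappa=N^{o(1)}$. Our results therefore concern depth bounds that are polylogarithmic in $N$. They do not restrict bounds with a polynomial factor in $N$, such as those of interior-point methods, and they do not bound total work.

### 1.1. Related literature

**Oracle lower bounds.** Applegate et al. (2023) show that restarted primal-dual methods are optimal among span-respecting methods. Dereziński et al. (2026) and Shamir (2026) prove $\Omega(\kappa\log(1/\varepsilon))$ bounds on matrix-vector products for linear systems. Nemirovski (1994) and Bubeck et al. (2019) treat parallel queries to a hidden convex function. In our model the algorithm reads all the data.

**Hardness of linear programming.** LP is P-complete (Dobkin et al. 1979), but in the usual gate-by-gate reduction an error can double at each gate. Condon (1994) introduced completeness notions that preserve polynomial speedups. The closest work to ours is that of Kalai, Raz and Regev (2016). They use the no-signaling proofs of Kalai, Raz and Rothblum (2014) to show that approximating LP is P-hard under polylogarithmic-space reductions, even for a fixed polyhedron. From this work, and from Fortnow and Lund (1993) and Goldwasser et al. (2015), we take the idea of encoding each layer of a computation so that errors accumulate slowly. We need, in addition, consistency constraints of bounded spectral norm.

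**Other ingredients.** Our variables are local distributions, as in Sherali and Adams (1990), and our encoding uses random tensor trains (Oseledets 2011) over $\mathbb F_2$. Golowich (2023) uses low-rank matrices over finite fields to build codes with expanding local checks. We use the polyhedral approximation of the Euclidean norm along a binary tree from Ben-Tal and Nemirovski (2001). Amplification by self-reduction appears in Allender and Koucký (2010) and Lipton and Williams (2013).

### 1.2. Outline

Section 2 defines the condition number and the model of computation. Section 3 states the self-improvement theorem. Sections 4 and 5 state the two constructions on which it rests, and Section 6 concludes. The proofs are in Appendices A–C.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $v^+$ and $v^-$ for the positive and negative parts of $v$, and $\mathbb F$ for $\mathbb F_2$. Logarithms have base two. The rotated second-order cone is $\{(t,t',u):t,t'\ge0,\ \|u\|^2\le2tt'\}$. Circuits consist of two-input NAND gates, and their size counts all nodes.

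## 2. Preliminaries of Conic Optimization and Parallel Computation

Consider the conic program
$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\ x\in\mathcal K,\tag{1}$$
where $\mathcal K$ is a closed convex cone and $\|A\|\le1$. Its KKT mapping is
$$\mathcal F(x,y)=\big(c-A^\top y+N_{\mathcal K}(x),\ Ax-b\big),$$
with $N_{\mathcal K}(x)=\{-s:s\in\mathcal K^*,\ \langle s,x\rangle=0\}$. We assume that the set $\mathcal Z^*=\mathcal X^*\times\mathcal Y^*$ of zeros of $\mathcal F$ is nonempty, and we put $R=\operatorname{dist}(0,\mathcal Z^*)$. The *condition number* is the least $\kappa\ge1$ such that
$$\operatorname{dist}(z,\mathcal Z^*)\le\kappa\operatorname{dist}(0,\mathcal F(z))\quad\text{for all }z=(x,y)\text{ with }x\in\mathcal K,\ \|z\|\le3R.\tag{2}$$

### 2.1. The bounds for PDHG

Run Algorithm 1 of Lin et al. (2025) from the origin with both step sizes equal to $1/2$. The metric of their analysis then has eigenvalues in $[1,3]$, and in this metric the distance to a saddle point never exceeds its initial value. All PDHG points therefore have norm at most $(1+\sqrt3)R$, so (2) applies from the start. Their Theorem 1 gives a point with $\operatorname{dist}(0,\mathcal F(z))\le\varepsilon R$ after
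$$O\big(\min\{1/\varepsilon,\ \kappa\log(2/\varepsilon)\}\big)\tag{3}$$
iterations.

### 2.2. Tasks and solvers

Each of the following tasks has an integer parameter $K$.

* **(T1)** Given an LP (1) with $\kappa\le K$, find $x$ with $\operatorname{dist}(x,\mathcal X^*)\le R/4$.
* **(T2)** Given an LP (1), find $x\ge0$ with $\|Ax-b\|\le R/K$.
* **(T3)** Fix a rational $\theta\in(0,1)$. Given (1) over the product of an orthant and one rotated second-order cone, with $\kappa\le K^\theta$, find $x$ with $\operatorname{dist}(x,\mathcal X^*)\le2^{-K^{1-\theta}}R$.
* **(T4)** Given a Lasso problem $\min\|Bx-u\|^2+\alpha\|x\|_1$, where $B$ has full column rank and singular value ratio at most $K$, find its solution to relative error $1/4$.

Each task takes $O(K)$ first-order iterations. This follows from (2) and (3) for the first three, and from Nesterov (2013) for the last. An iteration consists of matrix-vector products and a simple projection or thresholding, so it has polylogarithmic arithmetic depth. These upper bounds serve only for comparison and are not used in our proofs.

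Data and outputs are binary fixed-point numbers. A *solver of exponent $a$* is a family of circuits, one for each input length $N$ and each $K\le N$, with three properties:

1. It performs the task on every instance that satisfies the stated conditions.
2. Its depth is at most $K^a(\log N)^{O(1)}$.
3. A Turing machine prints it in space $(\log N)^{O(1)}$.

Its size is then at most $2^{(\log N)^{O(1)}}$. It has *polynomial size* if its size is $N^{O(1)}$. Matrix inversion has polynomial size and polylogarithmic depth, so solvers may use it at every step.

## 3. Self-Improvement of Parallel Solvers

**Theorem 1.** *Suppose that one of the tasks (T1)–(T4) has a solver of exponent $a<1$.*

*(a) That task has a solver of exponent $a'$ for every $a'>0$. Moreover, $\mathrm P\subseteq\mathrm{SPACE}(n^\eta)$ for every $\eta>0$.*

*(b) Suppose further that the given solver has polynomial size. Then every polynomial-time computable function of $n$ bits has circuits of depth*
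$$q(n)=(\log n)^{O(\log\log n)}$$
*and size $2^{q(n)}$, printable in space $q(n)$. This includes the exact solution of arbitrary rational LPs. Consequently,*
$$\mathrm P\subseteq\mathrm{SPACE}\big((\log n)^{O(\log\log n)}\big)\qquad\text{and}\qquad\mathrm{EXP}\subseteq\mathrm{SPACE}\big(n^{O(\log n)}\big).$$

Appendix A derives Theorem 1 from Theorems 2 and 3.

Part (a) shows, unconditionally, that the best exponent cannot lie strictly between zero and one. By part (b), if exact linear programming needs depth $n^\eta$ for some $\eta>0$, or even depth $2^{(\log\log n)^3}$, then no polynomial-size solver improves the exponents in (3). For comparison, the simulation of Williams (2025) places time $t$ in space $O(\sqrt{t\log t})$. Part (b) would replace this bound by an almost polylogarithmic one.

Task (T3) concerns the product of the two factors in the linear rate. For example, a solver of depth $(\kappa+\log(1/\varepsilon))(\log N)^{O(1)}$ would have exponent $1/2$ for $\theta=1/2$.

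## 4. Simulating Circuits by Well-Conditioned Linear Programs

Let $C$ be a circuit with one output, size $s\ge4$ and depth at most $D$, where $1\le D\le s$. Denote its input by $\xi$, and put
$$\lambda=\lceil\log(s+1)\rceil,\qquad r=\lceil c_0\log(D\lambda)\rceil=O(\lambda).$$
The absolute constant $c_0$ is fixed in Appendix B.

We call an optimization problem that depends on $\xi$ *explicit* if the following hold:

1. Its bit length is $2^{O(\lambda r^3)}$.
2. Only its right-hand side depends on $\xi$. Each nonconstant entry is a fixed power of two times the indicator that $\xi$ satisfies $r^2$ given affine equations over $\mathbb F$.
3. This description can be printed from $C$ and the parameters in space $\lambda^{O(1)}$.

**Theorem 2.** *For every integer $0\le L\le D$, there are an explicit system $Ax=b$ with $\|A\|\le1$, a solution $x^*\ge0$, and a power of two $H\ge4$ with $H=O(D\lambda^{12}/(L+1))$, such that*
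$$\|x-x^*\|\le H\|Ax-b\|\qquad\text{for all }x\ge0.\tag{4}$$
*Moreover, $x_1^*=2^{-L}C(\xi)$ and $\|x^*\|^2\le5/4$. If $L=0$, all positive entries of $x^*$ are at least $\nu=2^{-O(\lambda r^3)}$. The numbers $H$ and $\nu$ do not depend on $\xi$.*

The proof is in Appendix B. Its difficulty is that each step of the simulation may enlarge errors only by a factor $1+O(1/D)$, while its constraints must have small norm.

The basic step recovers a binary $(i+1)\times(i+1)$ matrix from its inner products with all matrices of rank $i$. These make up at least a quarter of all matrices, so the corresponding part of the Fourier transform has bounded norm after normalization. They also form an exponentially small-biased set, so the recovery loses almost nothing. Repeating this step undoes a random two-sided compression $M\mapsto PMQ^\top$. We store the state of the circuit under many nested compressions, and undo only the two that the next operation needs.

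## 5. From the Hoffman Bound to the KKT Error Bound

Inequality (4) controls only the primal variables. Condition (2) also involves the multipliers, which can jump under small changes of the data. We control them by penalizing the residual $Ax-b$ approximately quadratically. For an LP, this penalty has to be built from linear pieces.

**Theorem 3.** *In the setting of Section 4, the following explicit problems exist. Each has a unique primal solution $w^*$.*

*(a) An LP of the form (1) with $\kappa\le D\lambda^{O(1)}$, $R\le6/5$ and $w_1^*=C(\xi)$.*

*(b) For each integer $0\le L\le D$, a program (1) over the product of an orthant and one rotated second-order cone, with $\kappa=O(D\lambda^{12}/(L+1))$, $R\le3/2$ and $w_1^*=2^{-L}C(\xi)$.*

*(c) A Lasso problem whose matrix has full column rank and singular value ratio $O(D\lambda^{12})$, with $\|w^*\|\le9/8$ and $|w_1^*-C(\xi)|\le1/8$.*

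The proof is in Appendix C. By part (a) and the bounds (2) and (3), PDHG evaluates any circuit in a number of iterations that exceeds its depth by only a polylogarithmic factor.

## 6. Conclusions

Linear programs with condition number $\kappa$ can carry out arbitrary computations of depth $\kappa$, up to polylogarithmic factors and at quasi-polynomial size. A solver with a smaller exponent could therefore be applied to its own circuits. Unless exponential time collapses to quasi-polynomial space, the exponents proved for PDCS are optimal among polynomial-size solvers.

We do not know whether Theorem 2 holds with size $s^{O(1)}$. If it does, the argument in Appendix A strengthens the conclusion of Theorem 1(b) to $\mathrm{PSPACE}=\mathrm{EXP}$.

## Appendix A. Proof of the self-improvement theorem

We may assume $0<a<1$.

**Lemma 1.** *Suppose that one of the tasks has a solver of exponent $a$. There are a constant $c_1\ge1$ and an algorithm, running in space $\lambda^{O(1)}$, that turns $(C,D)$ into a circuit $C'$ for the same function and a depth bound $D'\le D^a\lambda^{c_1}$. The size parameter of $C'$ satisfies $\lambda'\le\lambda^{c_1}$. If the solver has polynomial size, then also*
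$$\lambda'\le c_1\lambda\log^3(D\lambda).\tag{5}$$

*Proof.* We choose an explicit instance and a parameter $K=D\lambda^{O(1)}$ so that the first coordinate of any valid answer determines $C(\xi)$.

* For (T1), use Theorem 3(a). The error is at most $R/4\le3/10$.
* For (T2), use Theorem 2 with $L=0$, zero cost and $K\ge3H$. Then $R=\|x^*\|\le9/8$, and (4) bounds the error by $3/8$.
* For (T3), use Theorem 3(b) with $L=\lceil D^{1-\theta}\rceil$. Then $\kappa=O(D^\theta\lambda^{12})$, so $K$ can be chosen with $K^\theta\ge\kappa$ and $K^{1-\theta}\ge L+2$. The error is at most $\frac38\,2^{-L}$.
* For (T4), use Theorem 3(c). The error is at most $9/32+1/8<1/2$.

Write the instance in a format whose length $N\ge K$ does not depend on $\xi$, with $\log N=O(\lambda r^3)$. The circuit $C'$ computes the right-hand side from $\xi$, runs the solver with the other data hard-wired, and compares the first output coordinate with a threshold.

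The first stage evaluates conjunctions of parities, with size $N^{O(1)}s^{O(1)}$ and depth $O(\lambda)$. The second has depth $K^a(\log N)^{O(1)}=D^a\lambda^{O(1)}$. The comparison has size polynomial, and depth logarithmic, in the size of the solver. All stages are printable in space $\lambda^{O(1)}$. For a polynomial-size solver, $\lambda'=O(\lambda r^3)$, which is (5). ∎

Whenever a depth bound exceeds the size of its circuit, we replace it by the size.

*Proof of Theorem 1.* We use three standard facts:

* Polynomial-time functions have polynomial-size circuits printable in logarithmic space.
* A composition of space-bounded transducers can be computed in the sum of their spaces, plus pointers into the intermediate strings.
* A circuit of depth $D$ that is printable in space $S\ge\log n$ can be evaluated in space $O(D+S)$ (Borodin 1977).

We apply Lemma 1 separately to each output bit.

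(a) Apply Lemma 1 to the circuits of the solver itself. Here $\lambda=(\log N)^{O(1)}$ and $D\le K^a(\log N)^{O(1)}$, so the result is a solver of exponent $a^2$. Repetition gives every positive exponent. Similarly, a constant number $j$ of applications turns a circuit of size $n^{c}$ into one of depth $n^{ca^j}(\log n)^{O(1)}$, printable in polylogarithmic space. This gives the space bound.

(b) Start from a circuit of size $n^{O(1)}$, so that $\log D_0$ and $\lambda_0$ are $O(\log n)$. Apply Lemma 1 repeatedly, and stop at the first $j$ with
$$D_j\le\lambda_j^{2c_1/(1-a)}.\tag{6}$$
While (6) fails, $D_{j+1}\le D_j^{(1+a)/2}$. The process therefore stops after $O(\log\log n)$ rounds.

While (6) fails, we also have $\lambda_j\le D_j\le D_0$. Hence (5) gives $\lambda_{j+1}\le\lambda_j\cdot O(\log^3n)$. All the $\lambda_j$ are thus at most $(\log n)^{O(\log\log n)}$. By (6), a bound of this form holds for the final depth. It also holds for the total space $\sum_j\lambda_j^{O(1)}$ of the transducers.

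This proves the circuit bounds and the first inclusion. Exact LP is covered because it is solvable in polynomial time (Khachiyan 1979). Finally, a language decidable in time $2^{n^c}$ lies in P after padding to length $M=2^{n^c}$, and $(\log M)^{O(\log\log M)}=n^{O(\log n)}$. ∎

## Appendix B. Proof of the simulation theorem

Put $d=2r^2$ and $\delta=2/\sqrt{2^r-1}$. Let $\mathcal G(i,j)$ be the set of $i\times j$ matrices of rank $i$ over $\mathbb F$. For binary vectors or matrices, write $\chi_Y(\sigma)=(-1)^{\langle Y,\sigma\rangle}$.

### B.1. Tables and links

A *table* is a map $F:\Omega\to\mathbb F^k$ on a finite set of *addresses*. Its entries may depend on $\xi$, but $\Omega$ and $k$ may not.

A *link* from $F:\Omega\to\mathbb F^k$ to $F':\Omega'\to\mathbb F^{k'}$ is a finite set $\Gamma$ of *tests*. A test $g$ has addresses $\omega_g\in\Omega$ and $\omega_g'\in\Omega'$, and sign functions $\varphi_g:\mathbb F^k\to\{\pm1\}$ and $\varphi_g':\mathbb F^{k'}\to\{\pm1\}$. None of these depends on $\xi$. We view sign functions as column vectors and require the following for a uniformly random $g$.

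* **(L1)** Each of $\omega_g$ and $\omega_g'$ is uniform, and $\varphi_g(F(\omega_g))=\varphi'_g(F'(\omega'_g))$ for all $g$ and $\xi$.
* **(L2)** The matrix $\mathbb E[\varphi_g\varphi_g^\top\mid\omega_g,\omega_g']$ always has norm at most $4$ and entries at least $-\delta$.
* **(L3)** The matrix $\mathbb E[\varphi_g'\varphi_g'^\top\mid\omega_g']$ always has norm at most $4$ and off-diagonal entries at most $\delta$.

Both matrices have unit diagonal.

**Lemma 2 (Local rules).** *Let $F:\Theta\times I\to\mathbb F^k$ and $F':\Theta\times I'\to\mathbb F^{k'}$ be tables. Suppose that*
$$F'(\theta,\iota')=h(\theta,\iota,\iota',F(\theta,\iota))\qquad\text{for all }\theta,\iota,\iota',$$
*where $h$ does not depend on $\xi$. Then a chain of $k+2$ links leads from $F$ to $F'$. The intermediate tables are defined on $\Theta\times I\times I'$ and have entries of at most $k+k'$ bits.*

*Proof.* First suppose that pairs $(\omega,\omega')$ range over a set with uniform marginals. Suppose also that the new entry at $\omega'$ is the image of the old entry at $\omega$ under a map $h_{\omega,\omega'}$ that is at most two-to-one. Take all tests $(\omega,\omega',Y)$, where $Y$ ranges over the new alphabet, with $\varphi'=\chi_Y$ and $\varphi=\chi_Y\circ h_{\omega,\omega'}$. The matrix in (L3) is the identity. The matrix in (L2) is block diagonal, with all-ones blocks of size at most two. So this is a link.

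Use one such link to add the address $\iota'$ and replace the entry $\sigma$ by $(\sigma,h(\theta,\iota,\iota',\sigma))$. Use $k$ links to delete the bits of $\sigma$ one at a time, and one more to drop the address $\iota$. ∎

**Lemma 3 (Recovery).** *Let $M:\Theta\to\mathbb F^{d\times d}$ be a table. Define $F^{(i)}(\theta,P,Q)=PM(\theta)Q^\top$ on $\Theta\times\mathcal G(i,d)^2$. For $r\le i<d$, there is a link from $F^{(i)}$ to $F^{(i+1)}$.*

*Proof.* For $j\in\{i,i+1\}$, let $\mathcal Y_j$ be the set of $j\times j$ matrices of rank $i$. Its density is at least $\prod_{l=1}^j(1-2^{-l})>1/4$. For $j=i+1$, this product is the probability that the first $i$ rows are independent and the last row lies in their span.

The characters are orthogonal, with squared norm $2^{j^2}$. Hence $\mathbb E_{Y\in\mathcal Y_j}[\chi_Y\chi_Y^\top]$ has norm $2^{j^2}/|\mathcal Y_j|\le4$. Its $(\sigma,\tau)$ entry is $\beta(\sigma+\tau)$, where $\beta(Z)=\mathbb E_{Y\in\mathcal Y_j}\chi_Y(Z)$. By orthogonality again, $\sum_Z\beta(Z)^2\le4$.

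The function $\beta$ is invariant under left multiplication by invertible matrices. The orbit of a nonzero $Z$ has at least $2^j-1$ elements. Therefore $|\beta(Z)|\le\delta$ for $Z\ne0$.

The tests are all tuples $(\theta,P,Q,S,S',Y)$ with $P,Q\in\mathcal G(i+1,d)$, $S,S'\in\mathcal G(i,i+1)$ and $Y\in\mathcal Y_i$. Set
$$\omega=(\theta,SP,S'Q),\qquad\omega'=(\theta,P,Q),\qquad\varphi=\chi_Y,\qquad\varphi'=\chi_{S^\top YS'}.$$
The matrices $SP$ and $S'Q$ are independent. They are uniform, because their laws are invariant under right multiplication by invertible matrices. Also $F^{(i)}(\omega)=SF^{(i+1)}(\omega')S'^\top$. This gives (L1).

Given both addresses, $Y$ is uniform on $\mathcal Y_i$, which gives (L2). Given $\omega'$, the matrix $S^\top YS'$ has rank $i$, and its law is invariant under invertible matrices on both sides. It is thus uniform on $\mathcal Y_{i+1}$, which gives (L3). ∎

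### B.2. A chain of links for the circuit

**Lemma 4.** *If $c_0$ is large enough, there are tables $F_t:\Omega_t\to\mathbb F^{k_t}$ for $0\le t\le T$, and links $\Gamma_t$ from $F_{t-1}$ to $F_t$, with the following properties.*

1. *$D\le T=O(D\lambda^2r^4)$, $\ \delta\le1/(8T)$, and $k_t\le k:=2d^2$.*
2. *Each entry of $F_0$ consists of $r^2$ affine functions of $\xi$. The table $F_T$ has one address, and its entry is the bit $C(\xi)$.*
3. *Addresses and tests have $O(\lambda r^3)$ bits. They can be enumerated, and the sign functions evaluated, in space $\lambda^{O(1)}$.*

*Proof.* *Step 1 (fingerprints).* Let $V=\mathbb F^{2r}$, and identify $\mathbb F^r\otimes V$ with $\mathbb F^d$. For $P_1,\dots,P_j\in\mathcal G(r,d)$, define a linear map $\Psi_{P_1\dots P_j}:V^{\otimes j}\to\mathbb F^r$ by $\Psi_\emptyset=e_1$ and
$$\Psi_{P_1\dots P_j}(v_1\otimes\dots\otimes v_j)=P_j\big(\Psi_{P_1\dots P_{j-1}}(v_1\otimes\dots\otimes v_{j-1})\otimes v_j\big).$$

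Let $W\in V^{\otimes\ell}$ and $1\le j<\ell$. The *fingerprint of $W$ at cut $j$* is a table with addresses $(P_1,\dots,P_j;Q_1,\dots,Q_{\ell-j})\in\mathcal G(r,d)^\ell$. Its entry is the image of $W$ under the linear map
$$v_1\otimes\dots\otimes v_\ell\mapsto\Psi_P(v_1\otimes\dots\otimes v_j)\,\Psi_Q(v_\ell\otimes\dots\otimes v_{j+1})^\top\in\mathbb F^{r\times r}.$$
We allow $W$ to depend on an additional address $\theta$.

*Step 2 (moves).* The entry equals $P_jMQ_{\ell-j}^\top$, where $M\in\mathbb F^{d\times d}$ does not depend on $P_j$ or $Q_{\ell-j}$. Up to reordering, $M$ is the tensor in $\mathbb F^r\otimes V\otimes V\otimes\mathbb F^r$ obtained by compressing all factors of $W$ except $j$ and $j+1$.

Apply Lemma 3 for $i=r,\dots,d-1$. The two compressing matrices are then invertible, so the address and the entry determine $M$. By Lemma 2, we can drop these two matrices and pass to any table whose entries are computed from $M$, the retained addresses and fresh addresses. We call this a *move*. It uses $O(r^4)$ links.

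In particular, one move can do any of the following.

* It can apply a linear map $V\otimes V\to V\otimes V$ to factors $j,j+1$, and place the cut at any admissible position among $j-1,j,j+1$. This uses two fresh matrices.
* If $\ell\ge3$, it can merge these factors by a linear map $V\otimes V\to V$, and place the cut at any admissible position among $j-1,j$. This uses one fresh matrix.
* If $\ell=2$, it can output any function of $W$ and $\theta$ with at most $r^2$ bits, because $M$ then determines $W$.

The linear maps may depend on $\theta$.

*Step 3 (the state of the circuit).* Let $f\in(\mathbb F^2)^{\otimes\lambda}\subseteq V^{\otimes\lambda}$ have one coordinate for each node of $C$, a coordinate $f_0=1$, and zeros elsewhere. Initially the input nodes hold $\xi$ and the gates hold zero.

An update replaces the value of each gate with inputs $i,j$ by $f_0f_0+f_if_j$, and each other coordinate $f_i$ by $f_if_i$. It has the form
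$$f'_l=\sum_{i,j}\gamma_{lij}f_if_j$$
for a tensor $\gamma\in V^{\otimes3\lambda}$ that depends only on $C$. After $D$ updates, the output coordinate equals $C(\xi)$. Let $F_0$ be the fingerprint of the initial state at cut 1.

*Step 4 (one update).* Let $\tilde f$ be $f$ with its factors reversed. We first produce the fingerprint of $\gamma\otimes f\otimes\tilde f$ at cut $4\lambda$. By Lemma 2, append its address $\theta=(P_1,\dots,P_{4\lambda};Q_1,\dots,Q_\lambda)$ to the address of the current table. The required entry is $uu'^\top$, where $u=\Psi_P(\gamma\otimes f)$ and $u'=\Psi_Q(f)$.

Identify $V$ with $\mathbb F^r\oplus\mathbb F^r$, and define $G_i:V\otimes V\to V$ by
$$G_i\big((p,p')\otimes v\big)=\big(P_{3\lambda+i}(p\otimes v),\ Q_i(p'\otimes v)\big).$$
Let $u_0=\Psi_{P_1\dots P_{3\lambda}}(\gamma)$, which does not depend on $\xi$. Applying $G_1,\dots,G_\lambda$ in turn to the first two factors of $(u_0,e_1)\otimes f$ gives $(u,u')$.

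The map $v\mapsto G_1((u_0,e_1)\otimes v)$ acts on the first factor of $f$ and can be composed with $G_2$. So $\lambda-2$ merging moves leave two factors. One more move applies $G_\lambda$ and outputs $uu'^\top$.

Now $f'$ is obtained from $\gamma\otimes f\otimes\tilde f$ by contracting $2\lambda$ pairs of factors. Each pair can be brought next to the cut by $O(\lambda)$ swaps and shifts of the cut. Merge the pair by $v\otimes v'\mapsto\langle v,v'\rangle e_1$, and absorb the resulting scalar into a neighboring factor by a second merge. Finally, return the cut to position 1. One update thus takes $O(\lambda^2)$ moves.

*Step 5 (output and counts).* After $D$ updates, $O(\lambda)$ further moves extract the output coordinate. Hence $T=O(D\lambda^2r^4)$, with a constant independent of $c_0$. A large $c_0$ therefore ensures $\delta\le1/(8T)$.

An address or test contains $O(\lambda)$ matrices of $2r^3$ bits, and $O(1)$ further items of $O(r^4)$ bits. This is $O(\lambda r^3)$ bits in all. Every rule is linear algebra on objects of this size, apart from the computation of $u_0$. That vector is a sum over the $2^{3\lambda}$ coordinates $\gamma_{lij}$, and it is also computable in space $\lambda^{O(1)}$. ∎

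### B.3. Proof of Theorem 2

*Step 1 (the system).* For each $t$, each $\omega\in\Omega_t$ and each binary string $u$ of length at most $k_t$, introduce a variable $p_t(\omega,u)\ge0$. Let $\sigma$ range over strings of full length, and impose
$$p_t(\omega,\emptyset)=1,\qquad p_t(\omega,u)=p_t(\omega,u0)+p_t(\omega,u1)\quad(|u|<k_t),\tag{7}$$
$$p_0(\omega,\sigma)=\mathbf 1[\sigma=F_0(\omega)],\tag{8}$$
$$\sum_\sigma\varphi_g'(\sigma)p_t(\omega_g',\sigma)=\sum_\sigma\varphi_g(\sigma)p_{t-1}(\omega_g,\sigma)\qquad(g\in\Gamma_t).\tag{9}$$
By (L1), the indicators that $u$ is a prefix of $F_t(\omega)$ form a solution.

Let $\vartheta_t=2^{-Lt/T}$ and $S=4T/(L+1)$. Since $L\le T$, we have $\sum_t\vartheta_t\le S$. Use the coordinates $x=\vartheta_t|\Omega_t|^{-1/2}p_t$. Multiply the rows (7) and (8) by $\vartheta_t|\Omega_t|^{-1/2}$, and the rows (9) by $\vartheta_t|\Gamma_t|^{-1/2}$. The solution above becomes a vector $x^*$ with $\|x^*\|^2\le(k+1)S$.

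The rows (7) have norm at most $\sqrt6$, since they have at most three entries $\pm1$ per row and two per column. By (L1) and (L2),
$$\mathbb E_g\Big(\sum_\sigma\varphi_g(\sigma)p(\omega_g,\sigma)\Big)^2\le4\,\mathbb E_\omega\sum_\sigma p(\omega,\sigma)^2,$$
and (L3) gives the same bound for $\varphi'$. So the rows (8) and (9) form a block bidiagonal matrix with blocks of norm at most $2$. Its norm is at most $4$.

*Step 2 (repairing (7)).* Let $x\ge0$ have residual norm $\rho$. We construct $\hat p\ge0$ satisfying (7), working down from each root. Once the value at $u$ is fixed, change the values at its two children, both in the same direction, until they have the correct sum.

The absolute changes at the two children add up to at most the absolute change at $u$ plus the absolute residual at $u$. Hence the norm of the changes on a level exceeds that on the previous level by at most the norm of the residuals between them. Summing over the at most $k+1$ levels gives
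$$\|x-\hat x\|\le(k+1)\rho.$$
Let $\hat\rho_t$ be the norm of the residual of $\hat x$ in the rows (8) for $t=0$, and in the rows (9) of $\Gamma_t$ for $t\ge1$. Then $\|\hat\rho\|\le5(k+1)\rho$.

*Step 3 (propagation of errors).* Each $\hat p_t(\omega,\cdot)$ is a probability distribution on full-length strings. Put $e_t(\omega)=1-\hat p_t(\omega,F_t(\omega))$.

Multiply (9) by the common sign in (L1), and average over the tests with $\omega_g'=\omega'$. By (L3), the left side is at most $1-(1-\delta)e_t(\omega')$. By (L2), the right side is at least the conditional mean of $1-(1+\delta)e_{t-1}(\omega_g)$. Writing $\mathrm{res}_g$ for the unscaled residual of test $g$, we get
$$(1-\delta)e_t(\omega')\le\mathbb E\big[(1+\delta)e_{t-1}(\omega_g)+|\mathrm{res}_g|\ \big|\ \omega_g'=\omega'\big].$$

Let $\epsilon_t=\vartheta_t(\mathbb E_\omega e_t(\omega)^2)^{1/2}$. Conditional expectation is a contraction in $L^2$, so
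$$\epsilon_0\le\hat\rho_0,\qquad(1-\delta)\epsilon_t\le(1+\delta)2^{-L/T}\epsilon_{t-1}+\hat\rho_t.$$
Since $((1+\delta)/(1-\delta))^T\le2$, it follows that $\epsilon_t\le2\sum_{i\le t}\vartheta_{t-i}\hat\rho_i$. The inequalities of Young and Cauchy–Schwarz give
$$\|\epsilon\|\le2S\|\hat\rho\|,\qquad\epsilon_T\le2\sqrt S\,\|\hat\rho\|.$$

On each level of a tree, $\hat p_t(\omega,\cdot)$ is within $\sqrt2\,e_t(\omega)$ of the true indicator. Let $x_{\rm out}$ be the coordinate of the string $1$ in layer $T$, so that $x^*_{\rm out}=2^{-L}C(\xi)$. We conclude that
$$\|x-x^*\|=O(k^{3/2}S)\rho,\qquad|x_{\rm out}-x_{\rm out}^*|=O(k\sqrt S)\rho.\tag{10}$$

*Step 4 (normalization).* Choose a power of two $\mu$ with $2\le\mu/\sqrt{(k+1)S}<4$. Add a new first variable $x_1$ and the row $x_{\rm out}-x_1/\mu=0$. By the second bound in (10), the first bound still holds for the enlarged system. Now divide $b$ by $\mu$. Then $x_1^*=2^{-L}C(\xi)$, and the other coordinates of $x^*$ have norm at most $1/2$.

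To obtain binary data, round $\vartheta_t$, $|\Omega_t|^{-1/2}$ and $|\Gamma_t|^{-1/2}$ down to powers of two. This rescales rows and variables by factors in $(1/4,1]$ and leaves $x_{\rm out}$ unchanged. Finally, divide $(A,b)$ by a constant power of two so that $\|A\|\le1$.

These changes cost only constant factors. So (4) holds with $H=O(k^{3/2}S)=O(D\lambda^{12}/(L+1))$. The lower bound on the positive entries and the explicitness follow from Lemma 4, since only the right-hand side of (8) depends on $\xi$. ∎

## Appendix C. Proof of the error bounds

Throughout, $A,b,H,x^*,\nu$ come from Theorem 2, with $L=0$ except in part (b).

We construct programs with constraints $\bar Aw=\bar b$ and normalize them at the end. Dividing $(\bar A,\bar b)$ by $\beta\ge1$ multiplies the dual variables by $\beta$ and divides the primal residual by $\beta$. It therefore increases an error-bound constant by a factor of at most $\beta^2$.

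### C.1. A coarse bound

**Lemma 5.** *Let $c\in\mathcal K^*$ and $w^*\in\mathcal K$, with $\bar Aw^*=\bar b$ and $\langle c,w^*\rangle=0$. Let $\Lambda\ge1$ and $\rho\ge0$. Fix $w\in\mathcal K$, a multiplier $y$ and $v\in\mathcal F(w,y)$, and put $\Delta=w-w^*$. Suppose that*
$$\|\Delta\|^2\le\Lambda\big(H\langle c,w\rangle+H^2\|\bar Aw-\bar b\|^2+\rho^2\big).\tag{11}$$
*Suppose also that, for $e=y/(2\Lambda H)$, some $w'\in\mathcal K$ satisfies*
$$\bar Aw'=\bar b+e,\qquad\|w'-w^*\|\le\Lambda H\|e\|,\qquad\langle c,w'\rangle\le\Lambda(H\|e\|^2+\rho\|e\|).\tag{12}$$
*Then $\zeta:=\|\Delta\|+\|y\|$ satisfies*
$$\zeta\le10\Lambda(\rho+2H\|v\|)\qquad\text{and}\qquad\langle c,w\rangle\le\|v\|\zeta.$$

*Proof.* Write $v=(v_1,v_2)$, so that $v_2=\bar Aw-\bar b$. The vector $s=c-\bar A^\top y-v_1$ lies in $\mathcal K^*$ and is orthogonal to $w$. For any $w'\in\mathcal K$ with $\bar Aw'=\bar b+e$, the inequality $\langle s,w'-w\rangle\ge0$ gives
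$$\langle c,w\rangle+\langle y,e\rangle\le\langle c,w'\rangle+\|v\|\big(\zeta+\|w'-w^*\|\big).$$
Taking $w'=w^*$ proves the second claim.

Now take $w'$ from (12), and put $\eta=\rho+2H\|v\|$. We obtain
$$H\langle c,w\rangle+\|y\|^2/(4\Lambda)\le\eta\zeta.$$
Together with (11), this gives $\zeta^2\le2\|\Delta\|^2+2\|y\|^2\le8\Lambda\eta\zeta+2\Lambda\eta^2$. Hence $\zeta\le10\Lambda\eta$. ∎

### C.2. Proof of Theorem 3(a)

*Step 1 (the LP).* Pad $(A,b)$ with zero rows so that the number $m$ of rows satisfies $2m=2^\ell$. Take a complete binary tree of depth $\ell$, with a variable $t_i$ at each node $i$. Denote the children of $i$ by $i0$ and $i1$. The leaf variables form two vectors $p,q\in\mathbb R^m$.

Let $\ell'\in[4\ell,8\ell)$ be a power of two, and let $\mathcal U$ be the set of vectors in $\mathbb Z_+^2/\ell'$ of norm at most one. Rounding $z/\|z\|$ down shows that
$$\max_{u\in\mathcal U}\langle u,z\rangle\ge\big(1-\tfrac1{2\ell}\big)\|z\|\qquad(z\in\mathbb R^2_+).\tag{13}$$

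For an integer $J$ chosen below, put $\tau_j=2^{-j}/H$ and $\rho=2^{-J}$. Let $g_J$ be another name for the root variable. With all variables nonnegative, the LP is
$$\begin{aligned}\min\quad&\textstyle\sum_{j=0}^J2^{-j}g_j\\ \text{s.t.}\quad&Ax-p+q=b,\\ &t_i-\langle u,(t_{i0},t_{i1})\rangle-\sigma_{i,u}=0&&(i\text{ internal},\ u\in\mathcal U),\\ &g_{j-1}-g_j-h_j=-\tau_j&&(1\le j\le J).\end{aligned}$$
Let $w^*$ have $x=x^*$, $h=\tau$, and all other variables zero. It is feasible with cost zero, so $(w^*,0)\in\mathcal Z^*$. Also $\|w^*\|\le6/5$.

*Step 2 (three estimates).* In this step $\Lambda$ denotes a bound of the form $(\ell+J)^{O(1)}$, which we enlarge finitely many times. For $w\ge0$, write $\Delta=w-w^*$, $e=\bar Aw-\bar b$ and $G=\max_jg_j$. Let $e_{(i)}$ be the part of $e$ that belongs to node $i$.

First, we claim that
$$\|\Delta\|\le\Lambda H(G+\|e\|),\qquad\langle c,w\rangle\ge\rho G.\tag{14}$$
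By (13), $(1-\frac1{2\ell})\|(t_{i0},t_{i1})\|\le t_i+\|e_{(i)}\|$. So every level of the tree has norm at most $2(G+\ell\|e\|)$. The other variables satisfy
$$0\le\sigma_{i,u}\le t_i+\|e_{(i)}\|,\qquad|h_j-\tau_j|\le G+\|e\|,\qquad\|x-x^*\|\le H(\|p\|+\|q\|+\|e\|).$$
This proves the first inequality, and the second is immediate. In particular, $w^*$ is the only primal solution, and $R=\|w^*\|$.

Second, (11) holds whenever $\|\Delta\|\le6$. If $G\le4\tau_J+4J\|e\|$, it follows from (14). Otherwise let $j\ge0$ be the least index with $\tau_j\le G/4$. Then $2^{-j}\ge\min\{1,HG/8\}$. Let $G=g_l$. If $l\le j$, the cost is at least $2^{-j}G$. If $l>j$, adding the rows $j+1,\dots,l$ of the last block gives
$$g_j\ge G-\tau_j-J\|e\|\ge G/2.$$
In both cases, $H\langle c,w\rangle\ge\frac1{16}\min\{HG,(HG)^2\}$. On the other hand, (14) gives $\|\Delta\|\le\min\{6,\Lambda HG\}+\Lambda H\|e\|$, and
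$$\min\{6,\Lambda HG\}^2\le6\Lambda^2\min\{HG,(HG)^2\}.$$
Together these prove (11).

Third, (12) can be satisf for every $e$. Let $e'$ be its first block, and let $e_j$ be the entries of its last block. Set $x=x^*$, $q=(e')^+$ and $p=(e')^-$. Then set, recursively,
$$t_i=\|(t_{i0},t_{i1})\|+\|e_{(i)}\|,\qquad g_{j-1}=(g_j-\tau_j+e_j)^+.$$
The equations determine nonnegative slacks $\sigma$ and $h$. All the numbers $g_j$ and $g_j+e_j$ are at most $G_0=(\ell+J+1)\|e\|$. Thus $g_{j-1}>0$ requires $\tau_j<G_0$, that is, $2^{-(j-1)}<2HG_0$. The cost is therefore at most $\rho G_0+4HG_0^2$. The distance bound follows from (14).

We now fix $\Lambda$ and choose $J=O(\ell+\log(1/\nu))$ so that $20\Lambda\rho<\nu$. Then $\Lambda=\lambda^{O(1)}$.

*Step 3 (large residuals).* Let $\|\Delta\|\le6$ and $v\in\mathcal F(w,y)$, with $y$ arbitrary. If $21\Lambda H\|v\|\ge\rho$, Lemma 5 gives
$$\operatorname{dist}((w,y),\mathcal Z^*)\le\zeta\le230\Lambda^2H\|v\|.$$

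*Step 4 (small residuals).* Suppose that $21\Lambda H\|v\|<\rho$. Lemma 5 and (14) give
$$\zeta\le20\Lambda\rho<\nu,\qquad G\le20\Lambda\|v\|,\qquad\|\Delta\|\le21\Lambda^2H\|v\|.$$
The first bound shows that $x$ is positive wherever $x^*$ is. The second shows that $h_j\ge\rho/H-21\Lambda\|v\|>0$ for all $j$. So $w$ is positive on the support of $w^*$.

Let $\mathcal T=\{z:z_i\ge0\text{ whenever }w_i^*=0\}$. Its dual cone is $\mathcal T^*=\{s\ge0:\langle s,w^*\rangle=0\}$. By complementarity,
$$c-\bar A^\top y-v_1\in\mathcal T^*,\qquad\mathcal Y^*=\{\hat y:c-\bar A^\top\hat y\in\mathcal T^*\}.\tag{15}$$

For $z\in\mathcal T$, apply (14) to $w^*$ plus a small multiple of $z$. This gives $\|z\|\le\Lambda H(\langle c,z\rangle/\rho+\|\bar Az\|)$. With $\alpha=\Lambda H\|v\|$, we deduce that
$$\langle v_1+(\alpha/\rho)c,z\rangle+\alpha\|\bar Az\|\ge0\qquad(z\in\mathcal T).$$
The minimax theorem, applied on the unit ball of $\mathcal T$, yields $y'$ with $\|y'\|\le\alpha$ and
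$$v_1+(\alpha/\rho)c-\bar A^\top y'\in\mathcal T^*.$$
Adding the inclusion in (15) shows that $\hat y=(y+y')/(1+\alpha/\rho)$ lies in $\mathcal Y^*$. Since $\|y\|\le20\Lambda\rho$,
$$\|\hat y-y\|\le\alpha+(\alpha/\rho)\|y\|\le21\Lambda^2H\|v\|.$$

The error bound therefore holds with constant $230\Lambda^2H$ whenever $\|\Delta\|\le6$. This covers the ball in (2), because $4R\le6$. Finally, $\|\bar A\|=O(\ell)$, so normalization gives $\kappa=O(\ell^2\Lambda^2H)=D\lambda^{O(1)}$. ∎

### C.3. Proof of Theorem 3(b)

Consider
$$\min\ Ht\quad\text{s.t.}\quad Ax-u=b,\quad t'=1,\quad x\ge0,\quad t,t'\ge0,\quad\|u\|^2\le2tt'.$$
Its only solution is $w^*=(x,t,t',u)=(x^*,0,1,0)$, and $y=0$ is dual optimal. Hence $R=\|w^*\|\le3/2$.

We apply Lemma 5 with $\rho=0$ and $\Lambda=48$. Let $w$ lie in the cone, with $\|\Delta\|\le6$ and residual $e$. Then
$$t^2\le6t,\qquad\|u\|^2\le14t,\qquad|t'-1|\le\|e\|,\qquad\|x-x^*\|^2\le2H^2(14t+\|e\|^2).$$
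Adding the corresponding bounds on the squares proves (11).

For $e=(e',e_0)$ with $\|e\|\le1/2$, the point $w'=(x^*,\|e\|^2,1+e_0,-e')$ satisfies (12). On the ball in (2), we have $\|\Delta\|\le6$ and $\|y\|/(2\Lambda H)\le1/2$. Lemma 5 thus gives $\|\Delta\|+\|y\|\le960H\|v\|$. Dividing the constraints by two normalizes the matrix, and so $\kappa=O(H)$. ∎

### C.4. Proof of Theorem 3(c)

Let $\mu=1/(16H)$, and let $w^*$ minimize
$$\psi(x)=\|Ax-b\|^2+\mu^2\|x\|^2$$
over $x\ge0$. Comparison with $x^*$ gives $\|w^*\|\le9/8$ and $\|Aw^*-b\|\le9\mu/8$. By (4), $\|w^*-x^*\|\le9/128<1/8$. The same two bounds give $\|\nabla\psi(w^*)\|\le5\mu$.

Up to an additive constant, the Lasso objective
$$\left\|\begin{pmatrix}A\\ \mu I\end{pmatrix}x-\begin{pmatrix}b\\ 2\cdot\mathbf 1\end{pmatrix}\right\|^2+4\mu\|x\|_1$$
equals $\psi(x)+8\mu\|x^-\|_1$. The partial derivatives of $\psi$ at $w^*$ vanish on the support of $w^*$ and lie in $[0,8\mu]$ elsewhere. So $w^*$ minimizes this strictly convex objective. The singular values of the matrix lie in $[\mu,\sqrt2]$, and their ratio is $O(H)$.

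All three constructions keep $b$ as the only data that depend on $\xi$, enlarge the instance polynomially, and are printable in space $\lambda^{O(1)}$. They are therefore explicit. ∎
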